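\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\def\Rad#1{#1^\Delta}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Linear programming sensitivity: how much the worst-case derivative can overestimate the effect of Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k measures the sensitivity of a linear programming (LP) problem by the derivative $d_w$ of its worst case optimal value. By definition, $d_w$ concerns infinitesimal changes only. We show that $d_w$, evaluated at the perturbed data, bounds from below the actual spread of the optimal value under independent Gaussian errors of any size. We also construct examples showing how much is necessarily lost.

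Consider $m$ constraints, $n\geq m$ variables and absolute perturbations, and put $L=1+\ln(n/m)$. The derivative exceeds the spread by a factor of at most $O(mL)$ for inequalities in nonnegative variables, $O(m^{5/4}L)$ for equations in nonnegative variables, and $O(m^{3/2}L)$ for equations with up to $m$ free variables. None of the three exponents can be lowered. If only the objective of the second form is perturbed, the worst factor has the exact order $\sqrt{mL}$.

The bound $O(m^{3/2}L)$ holds for all perturbation patterns. For equations in nonnegative variables and arbitrary patterns, the best exponent remains open between $5/4$ and $3/2$.
\end{abstract}

\section{Introduction}

A sensitivity measure is useful only if a large value signals that the result really varies with the data. For a linear function this is automatic. The optimal value of an LP problem, however, may pass through a huge number of bases within the range of the data errors. It may then be steep almost everywhere and still stay nearly constant.

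Hlad\'{\i}k~\cite{Hla} proposed to measure LP sensitivity by a worst-case derivative of the optimal value. He gave a formula for nondegenerate problems and proved NP-hardness in general. For the degenerate Netlib problems, he perturbed the data at random and evaluated the derivative there. This paper asks how far such an infinitesimal quantity can be turned into a statement about the actual variation of the optimal value.

We consider the following three forms, with optimal value $f(A,b,c)\in[-\infty,\infty]$:
\begin{align}
&\min\ c^Tx \st Ax\leq b,\ x\geq0, \tag{I}\label{I}\\
&\min\ c^Tx \st Ax=b,\ x\geq0, \tag{E}\label{E}\\
&\min\ c^Tx \st Ax=b,\ x_j\geq0\ \ (j\notin F). \tag{F}\label{F}
\end{align}
The matrix $A$ has at most $m$ rows and at most $n$ columns, where $n\geq m$, and $|F|\leq m$. We put $L=1+\ln(n/m)$.

As for notation, $e$ is the vector of ones, $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean or spectral norm, and $s_+=\max(s,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\E[X;S]$ is the integral of $X$ over the event~$S$. The letter $C$ stands for positive absolute constants, which may change from line to line.

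\paragraph{The worst-case derivative.}
Let nonnegative perturbation patterns $\Rad{A},\Rad{b},\Rad{c}$ be given. Denote by $\overline{f}_\alpha$ and $\underline{f}_\alpha$ the supremum and the infimum of $f(A',b',c')$ subject to $|A'-A|\leq\alpha\Rad{A}$, $|b'-b|\leq\alpha\Rad{b}$ and $|c'-c|\leq\alpha\Rad{c}$. The measure of~\cite{Hla} is
$$
d_w(A,b,c)=\lim_{\alpha\to0^+}\frac{\overline{f}_\alpha-f(A,b,c)}{\alpha}.
$$
The perturbation is \emph{absolute} if all entries of the patterns are equal, and \emph{relative} if the patterns are a common multiple of $|A|,|b|,|c|$.

\paragraph{Random data.}
Let $g=(G,g_b,g_c)$ have independent standard normal entries, and put
$$
\tilde A=A+\Rad{A}\circ G,\qquad \tilde b=b+\Rad{b}\circ g_b,\qquad \tilde c=c+\Rad{c}\circ g_c.
$$
Write $\tilde f$ and $\tilde d_w$ for the optimal value and the derivative at these data. The \emph{overestimation factor} of the problem with the given patterns is
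$$
K=\sup_J\frac{\E[\tilde d_w;\ \tilde f\in J]}{|J|},
$$
where $J$ runs over bounded intervals of length $|J|>0$. Thus, if $\tilde d_w$ is typically at least $D$, then $\tilde f$ cannot concentrate on an interval much shorter than $D/K$; see Corollary~\ref{corSpread}.

\paragraph{Results.}
Table~\ref{tab} summarizes what we prove. The upper bounds need no assumption on feasibility, degeneracy or the size of the noise. The lower bounds in the last three rows are obtained with absolute perturbations. Hence, for absolute perturbations and $n$ polynomial in $m$, the worst factors for the three forms are $m^{1+o(1)}$, $m^{5/4+o(1)}$ and $m^{3/2+o(1)}$.

\begin{table}[t]
\caption{Bounds on the largest overestimation factor. In the two middle rows, $\Rad{b}$ and $\Rad{c}$ are arbitrary. The lower bounds hold for all sufficiently large $m$ and all $n\geq m$.\label{tab}}
\begin{center}
\begin{tabular}{@{}clll@{}}
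\toprule
form & patterns & every problem & some problem\\
\midrule
\eqref{E} & $\Rad{A}=0$, $\Rad{b}=0$ & $K\leq C\sqrt{mL}$ & $K\geq \sqrt{mL}/C$\\
\eqref{I} & $\Rad{A}$ of rank $\leq1$ & $K\leq CmL$ & $K\geq m/C$\\
\eqref{E} & $\Rad{A}$ of rank $\leq1$ & $K\leq Cm^{5/4}L$ & $K\geq m^{5/4-2/\ln\ln m}$\\
\eqref{F} & arbitrary & $K\leq Cm^{3/2}L$ & $K\geq m^{3/2}/C$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Related work.}
Worst-case and stochastic condition numbers have been compared for infinitesimal noise; see~\cite{LN}. We know of no earlier study of $K$. It is governed by the total geometric influence~\cite{KMS} of the level sets of $\tilde f$, so known tools give some bounds.

For a random objective, monotonicity gives $O(\sqrt n)$, and Nazarov's bound on the Gaussian perimeter of a polyhedron \cite[Thm.~20]{KOS} gives $O(m\sqrt L)$. For a random matrix, one can apply Ball's bound on the Gaussian perimeter of convex sets~\cite{Ball} to one constraint at a time, as Dunagan, Spielman and Teng~\cite{DST} did for Renegar's condition number. This gives $O(m^{7/4})$ when $n=O(m)$.

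Dyer, Frieze and McDiarmid~\cite{DFM} bounded the mean optimal value under random costs in terms of the number of constraints. Chatterjee~\cite{Cha} bounded fluctuations from below by slightly deforming the input distribution, in particular for the random assignment problem. We use an infinitesimal version of his idea. The main step is to find a suitable deformation for an arbitrary LP problem.

\paragraph{Structure of the paper.}
Section~\ref{sBounds} bounds the spread from below. After the analytic tools (Section~\ref{ssTools}), we select one Farkas certificate that identifies the relevant columns (Section~\ref{ssCert}). Section~\ref{ssEq} treats the form~\eqref{E}, and Section~\ref{ssOther} the other forms. Section~\ref{sEx} constructs the examples for the last column of Table~\ref{tab}.

\section{Lower bounds on the spread of the optimal value}\label{sBounds}

We regard \eqref{I} and \eqref{E} as special cases of \eqref{F}; for \eqref{I} we add slack columns, which are not perturbed. First we check that the nondegenerate formula of~\cite{Hla} applies almost surely, even if the noise does not remove degeneracy.

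\begin{lemma}\label{lGrad}
Where $\tilde f$ is finite, one can choose primal and dual optimal solutions $x,y$ such that almost surely
$$
\nabla_g\tilde f=\big(-\Rad{A}\circ yx^T,\ \Rad{b}\circ y,\ \Rad{c}\circ x\big),\qquad \tilde d_w=\|\nabla_g\tilde f\|_1.
$$
\end{lemma}

\begin{proof}
Choose $x$ and $y$ as semialgebraic functions of $g$. Then almost every $g$ with finite $\tilde f$ has a neighborhood on which they are defined and smooth. Differentiate $\tilde f=\tilde c^Tx+y^T(\tilde b-\tilde Ax)$ there. The terms with $dy$ vanish by feasibility. The terms with $dx$ vanish since $x_j$ is locally zero whenever $(\tilde c-\tilde A^Ty)_j\neq0$. This gives the gradient. The worst case value of radius $\alpha$ is the supremum of $\tilde f(g+\delta)$ over $\|\delta\|_\infty\leq\alpha$, which gives the second formula.
\end{proof}

Consequently, $\tilde d_w$ is a sum of contributions of the individual entries of the data. We may bound the contribution of a group of entries with the remaining noise fixed, and then add the bounds.

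\subsection{Monotone and convex level sets}\label{ssTools}

In this subsection, $h\colon\R^k\to[-\infty,\infty]$ is semialgebraic and is evaluated at a standard normal vector $g\in\R^k$, and $J$ is a bounded interval.

\begin{lemma}\label{lMon}
Suppose that $\{h>t\}=U_t\cup D_t$ for every $t$, where $U_t$ is closed under increasing and $D_t$ under decreasing the coordinates. Let $w_j=w_j(g_j)\geq0$ be Lipschitz functions. Then
$$
\E\Big[\sum_jw_j|\partial_jh|;\ h\in J\Big]\leq\Big(\sum_j\E\big[w_j^2+(w_j')^2\big]\Big)^{1/2}\int_J\sqrt{\Prob(h>t)}\,dt.
$$
\end{lemma}

\begin{proof}
Put $Z_j=g_jw_j-w_j'$, so that $(w_j\varphi)'=-Z_j\varphi$. The $Z_j$ are independent and centered, and integration by parts gives $\E Z_j^2=\E[w_j^2+(w_j')^2]$.

Fix all coordinates except $g_j$. The substitution $t=h$ turns the $j$th term into the integral over $t\in J$ of the sum of $w_j\varphi$ over the points with $h=t$ and $\partial_jh\neq0$. Each such point is the endpoint of $U_t$ or of $D_t$ on this line. So the sum is at most $\int(1_{U_t}-1_{D_t})Z_j\varphi\,dg_j$. Altogether, the left-hand side is at most
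$$
\int_J\E\Big[(1_{U_t}-1_{D_t})\sum_jZ_j\Big]\,dt,
$$
and we apply the Cauchy--Schwarz inequality.
\end{proof}

Call a set \emph{polyhedral} if it is convex and its closure is a polyhedron. The next proof is Nazarov's argument~\cite{Naz} for Ball's bound. We keep the signed term in part~(2), because it will cancel to a large extent when summed over the rows of a matrix.

\begin{lemma}\label{lConv}
\begin{enumerate}[(1)]
\item
If every set $\{h\leq t\}$ is polyhedral, then
$$
\E[\|\nabla h\|;\ h\in J]\leq3k^{1/4}\int_J\sqrt{\Prob(h>t)}\,dt.
$$
\item
If every set $\{h>t\}$ is a disjoint union of two polyhedral sets, then
$$
\E[\|\nabla h\|;\ h\in J]\leq\int_J\Big(\tfrac{12}{5}+\tfrac35\,\E\big[k-\|g\|^2;\ h>t\big]\Big)\,dt.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be polyhedral with nonempty interior. Let its $i$th facet have the outer unit normal $\nu_i$, lie in the hyperplane $\nu_i^Tz=\delta_i$, and have Gaussian surface measure $a_i$. For $0<\tau\leq1$, the outer prisms of height $\tau$ over the facets have disjoint interiors. The $i$th one has Gaussian measure
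$$
a_i\int_0^\tau\exp(-\delta_is-s^2/2)\,ds\geq a_i\big(\tfrac56\tau-\tfrac12\delta_i\tau^2\big).
$$
By the divergence theorem, $\sum_ia_i\delta_i=\E[k-\|g\|^2;\ g\in P]$. Hence
\begin{align}\label{eqPer}
\sum_ia_i\leq\frac{6}{5\tau}\,\Prob(g\notin P)+\frac{3\tau}{5}\,\E\big[k-\|g\|^2;\ g\in P\big].
\end{align}
If $P$ has empty interior, we read the left-hand side as zero.

By the coarea formula, $\E[\|\nabla h\|;\ h\in J]$ is the integral over $t\in J$ of the Gaussian surface measure of the smooth points with $h=t$ and $\nabla h\neq0$. Each such point lies on the boundary of one of the assumed polyhedral sets, and of one with nonempty interior. For~(2), add \eqref{eqPer} for the two sets with $\tau=1$. For~(1), take $\tau=k^{-1/4}$. Since $k-\|g\|^2$ has mean zero and variance $2k$, the expectation in \eqref{eqPer} is at most $\sqrt{2k\,\Prob(g\notin P)}$.
\end{proof}

\subsection{A reference certificate}\label{ssCert}

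Suppose now that the noise acts only on a set $R$ of at most $n$ columns, disjoint from $F$, in one of two ways. All the numbers $p_i,q_j$ below are positive.
\begin{itemize}
\item
\emph{Cost noise:} $\tilde c_j=c_j+q_jg_j$ for $j\in R$. We put $r=1$ and $\Lambda=1$.
\item
\emph{Matrix noise:} $\tilde A_{ij}=A_{ij}+p_iq_jG_{ij}$ for $i\leq r$ and $j\in R$. We write $g_j\in\R^r$ for the columns of $G$, and put $\Lambda=L$.
\end{itemize}
Denote $\hat x=(q_jx_j)_{j\in R}$, $\rho(t)=\Prob(\tilde f>t)$ and $\eta=L^{-1/2}$. For a standard normal number $z$, define the increasing function
$$
\psi(s)=\E(s-z)_+^2+\Phi(s)=(2+s^2)\Phi(s)+s\varphi(s).
$$
We claim that for all $\theta\in\R$,
\begin{align}\label{eqPsi}
\psi(\theta+\eta)\leq C\Big(\frac{\Phi(\theta)}{1-\Phi(\theta)}+\frac mn\Big).
\end{align}
For $\theta\geq-1$, this holds as $\psi$ grows only quadratically. For $\theta<-1$, we have $\psi(\theta+\eta)\leq2\Phi(\theta+\eta)$, since $|s|\Phi(s)\leq\varphi(s)$ for $s\leq0$. If moreover $\theta\geq-3\sqrt L$, then $\Phi(\theta+\eta)\leq\exp(4)\Phi(\theta)$, because $(\ln\Phi)'(s)\leq1+|s|$. Otherwise $\Phi(\theta+\eta)\leq\Phi(-2\sqrt L)\leq m/n$.

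The next lemma provides weights of mean square norm about $m$, rather than $n$, that are nevertheless large on every sufficiently good solution.

\begin{lemma}\label{lRef}
Let $0<\rho(t)<1$. There are a deterministic unit vector $u\in\R^r$ and deterministic numbers $\theta_j$, $j\in R$, such that
\begin{align}\label{eqSmall}
\sum_{j\in R}\psi(\theta_j+\eta)\leq \frac{Cm\Lambda}{\rho(t)},
\end{align}
and the weights $w_j=(\theta_j+\eta-u^Tg_j)_+$ satisfy
\begin{align}\label{eqLarge}
w^T\hat x\geq\eta\|\hat x\|_1
\end{align}
for every outcome of the noise and every feasible $x$ with $\tilde c^Tx\leq t$. For cost noise, $u=1$.
\end{lemma}

\begin{proof}
By the Farkas lemma, $\tilde f>t$ if and only if there is a \emph{certificate} $v=(y,y_0)$ with
$$
y_0\geq0,\qquad b^Ty-y_0t\geq1,\qquad s(v):=y_0\tilde c-\tilde A^Ty\geq0,\qquad s_j(v)=0\ \ (j\in F).
$$
Only the conditions $s_j(v)\geq0$ with $j\in R$ are random. The other ones define a fixed polyhedron $V$ of dimension at most $m+1$. For $j\in R$, write
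$$
s_j(v)=q_j\big(\omega(v)^Tg_j-\mu_j(v)\big),
$$
where $\mu_j$ is deterministic, $\omega(v)=y_0$ for cost noise, and $\omega(v)=-(p_iy_i)_{i\leq r}$ for matrix noise. A certificate with $\omega(v)=0$ would be valid for all outcomes, contrary to $\rho(t)<1$. On the event $S=\{\tilde f>t\}$, let $v^*$ be the certificate of least norm, and put
$$
u^*=\frac{\omega(v^*)}{\|\omega(v^*)\|},\qquad \theta_j^*=\frac{\mu_j(v^*)}{\|\omega(v^*)\|}\leq (u^*)^Tg_j.
$$

We count as in the sampling lemma of G\"artner and Welzl~\cite{GW}. Let $v^j$ be the point of least norm in $V$ that satisfies all the random conditions except possibly the $j$th. Call $j$ \emph{essential} if $v^j$ exists and $s_j(v^j)<0$.

At most $m+2$ indices are essential. Indeed, consider the convex sets $\{v\in V: s_j(v)\geq0,\ \|v\|<\|v^*\|\}$, $j\in R$, where $\|v^*\|=\infty$ outside~$S$. They have no common point, so by Helly's theorem some subfamily of at most $m+2$ sets has none. Every essential $j$ occurs in this subfamily, since $v^j$ lies in all the other sets. Thus, if $\lambda_j$ is the conditional probability that $j$ is essential given the other columns, then $\sum_j\E\lambda_j\leq m+2$.

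\emph{Inessential indices.} If $S$ occurs and $j$ is not essential, then $v^*=v^j$ and $\Phi(\theta_j^*)=\lambda_j$. Given the other columns, this event has probability at most $1-\lambda_j$. Therefore
$$
\E\Big[\frac{\Phi(\theta^*_j)}{1-\Phi(\theta^*_j)};\ S,\ j\mbox{ not essential}\Big]\leq\E\lambda_j.
$$
By \eqref{eqPsi}, these indices contribute at most $Cm$ to $\E[\sum_j\psi(\theta_j^*+\eta);\ S]$.

\emph{Essential indices.} For cost noise, $u^*=1$, and the indicator that $j$ is essential is nonincreasing in $g_j$. So it is nonpositively correlated with $\psi(g_j+1)$, and the contribution is at most $\sum_j\E\lambda_j\,\E\psi(g_j+1)\leq Cm$.

For matrix noise, we use $\psi(s+1)\leq C(1+s^2)$. The contribution is at most
$$
C\Big(m+2+\E\max_{|B|\leq m+2}\|G_B\|^2\Big)\leq CmL.
$$
Here $G_B$ consists of the columns indexed by $B\subseteq R$. The last step holds since there are at most $\exp(3mL)$ such sets, and $\Prob(\|G_B\|>\sqrt r+\sqrt{m+2}+s)\leq\exp(-s^2/2)$ for $s\geq0$ by \cite[Thm.~II.13]{DS}.

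Hence $\E[\sum_j\psi(\theta_j^*+\eta);\ S]\leq Cm\Lambda$, and some outcome in $S$ satisfies~\eqref{eqSmall}. Fix its certificate $v=(y,y_0)$ and the associated $u$ and $\theta_j$. For an arbitrary outcome and a feasible $x$ with $\tilde c^Tx\leq t$, we have
$$
s(v)^Tx=y_0\tilde c^Tx-b^Ty<0.
$$
The terms with $j\notin R$ are nonnegative because $v\in V$. So $\sum_{j\in R}\hat x_j(\theta_j-u^Tg_j)\geq0$. Since $\hat x\geq0$, this implies~\eqref{eqLarge}.
\end{proof}

\subsection{Equations in nonnegative variables}\label{ssEq}

\begin{lemma}\label{lMain}
In the setting of Section~\ref{ssCert}, we have $K\leq C\sqrt{mL}$ for cost noise and $K\leq Cr^{3/4}\sqrt m\,L$ for matrix noise. For matrix noise in the form~\eqref{I}, we have $K\leq C\sqrt{rm}\,L$.
\end{lemma}

\begin{proof}
The measure $J\mapsto\E[\tilde d_w;\ \tilde f\in J]$ has no atoms, since the gradient vanishes almost everywhere on a level set. In particular, it vanishes on $\{t:\rho(t)=0\}$. The rest of the real line splits into the intervals on which $2^{-i-1}<\rho\leq2^{-i}$. So it suffices to consider $J=[t_0,t_1]$ with $0<\rho(t_0)\leq2\rho(t_1)$. We may also assume $\rho(t_1)<1$, as otherwise $J$ has measure zero.

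Apply Lemma~\ref{lRef} with $t=t_1$. The numbers $a_j=u^Tg_j$ are independent and standard normal. As a function of $a_j$, the weight $w_j$ satisfies $\E[w_j^2+(w_j')^2]=\psi(\theta_j+\eta)$. Thus
\begin{align}\label{eqCancel}
\Big(\sum_j\E\big[w_j^2+(w_j')^2\big]\Big)^{1/2}\int_J\sqrt{\rho(t)}\,dt\leq C\sqrt{m\Lambda}\,|J|.
\end{align}
From now on, $x,y$ are the optimal solutions from Lemma~\ref{lGrad}. If $\tilde f\in J$, then $\|\hat x\|_1\leq\sqrt L\,w^T\hat x$ by~\eqref{eqLarge}.

For cost noise, $\tilde f$ is nondecreasing in $a$, its gradient is $\hat x$, and $\tilde d_w=\|\hat x\|_1$. Lemma~\ref{lMon} and \eqref{eqCancel} give the first statement.

For matrix noise, put $\hat y=(p_iy_i)_{i\leq r}$. Then $\nabla_G\tilde f=-\hat y\hat x^T$ and $\tilde d_w=\|\hat y\|_1\|\hat x\|_1$. We split $\hat y$ into two components. Vectors from $\R^r$ are padded with zeros when they appear in the constraints.

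\emph{The component along $u$.} Write $G=ua^T+G'$, where $G'$ is independent of $a$, and fix~$G'$. The constraints read $A_0x+(a^T\hat x)(p\circ u)=b$ with a fixed matrix $A_0$. Consider the polyhedron
$$
P_t=\{(x,\lambda): A_0x+\lambda(p\circ u)=b,\ c^Tx\leq t,\ x_j\geq0\ (j\notin F)\}.
$$
We have $\tilde f>t$ if and only if $a^T\hat x-\lambda$ has no zero on $P_t$, that is, it is positive throughout or negative throughout. As $\hat x\geq0$, Lemma~\ref{lMon} applies to $a\mapsto\tilde f$, whose gradient is $-(u^T\hat y)\hat x$. Averaging over $G'$, and using Jensen's inequality and \eqref{eqCancel}, we get
\begin{align}\label{eqPar}
\E\big[|u^T\hat y|\,w^T\hat x;\ \tilde f\in J\big]\leq C\sqrt{mL}\,|J|.
\end{align}

\emph{The orthogonal component.} Let $\Pi$ be the orthogonal projection onto a fixed subspace $T\subseteq u^\perp$ of dimension~$k$. Fix $a$ with $w\neq0$, and write
$$
G'=\zeta w^T/\|w\|+G'',\qquad \zeta=\Pi G'w/\|w\|.
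$$
Then $\zeta$ is standard normal in $T$ and independent of $G''$. Fix $G''$ as well. The constraints read $A_1x+\sigma(x)(p\circ\zeta)=b$, where $A_1$ is fixed and $\sigma(x)=w^T\hat x/\|w\|\geq0$.

We claim that $\{\zeta:\tilde f\leq t\}$ is polyhedral. If, for some $\zeta$, a feasible $x$ with $c^Tx\leq t$ has $\sigma(x)=0$, then the set is all of~$T$. Otherwise we divide by $\sigma(x)$, and the set is the projection of the solution set of the linear system
$$
A_1x'+p\circ\zeta=\lambda b,\quad c^Tx'\leq\lambda t,\quad \sigma(x')=1,\quad x'_j\geq0\ (j\notin F),\quad\lambda>0.
$$
So Lemma~\ref{lConv}(1) applies to $\zeta\mapsto\tilde f$, whose gradient is $-\sigma(x)\Pi\hat y$. Multiply by $\|w\|$ and average over $a$ and $G''$. By the Cauchy--Schwarz inequality and \eqref{eqCancel},
\begin{align}\label{eqPerp}
\E\big[\|\Pi\hat y\|\,w^T\hat x;\ \tilde f\in J\big]
\leq3k^{1/4}\sqrt{\E\|w\|^2}\int_J\sqrt{\rho(t)}\,dt
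\leq Ck^{1/4}\sqrt{mL}\,|J|.
\end{align}

For $T=u^\perp$, we have $\|\hat y\|_1\leq\sqrt r\,(|u^T\hat y|+\|\Pi\hat y\|)$, so \eqref{eqPar} and \eqref{eqPerp} give the second statement. In the form~\eqref{I}, $\hat y\leq0$ and so $\|\hat y\|_1=|e^T\hat y|$. The same inequality then holds with $T=u^\perp\cap\mathrm{span}\{u,e\}$, for which $k\leq1$.
\end{proof}

\begin{proposition}\label{pE}
Consider the form~\eqref{E}.
\begin{enumerate}[(1)]
\item
If $\Rad{A}=0$ and $\Rad{b}=0$, then $K\leq C\sqrt{mL}$.
\item
If $\Rad{A}$ has rank at most one, then $K\leq Cm^{5/4}L$.
\end{enumerate}
\end{proposition}

\begin{proof}
A nonnegative matrix of rank one equals $pq^T$ with $p,q\geq0$. By Lemma~\ref{lMain}, the entries of $c$ contribute at most $C\sqrt{mL}$ to $K$, and those of $A$ at most $Cm^{5/4}L$. As a function of $g_b$, the optimal value has polyhedral sublevel sets. By Lemma~\ref{lConv}(1), the entries of $b$ contribute at most $\sqrt m\cdot3m^{1/4}$.
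\end{proof}

\subsection{Other LP forms}\label{ssOther}

\begin{proposition}\label{pI}
In the form~\eqref{I}, we have $K\leq CmL$ if $\Rad{A}$ has rank at most one, and $K\leq\sqrt{(m+1)(n+1)}$ for arbitrary patterns.
\end{proposition}

\begin{proof}
The first bound follows as in Proposition~\ref{pE}, using the last statement of Lemma~\ref{lMain}. For the second, note that $\tilde f$ is nondecreasing in $(G,-g_b,g_c)$, and apply Lemma~\ref{lMon} with $w_j=1$.
\end{proof}

\begin{proposition}\label{pF}
In all three forms, with $|F|\leq m$ and arbitrary patterns, $K\leq Cm^{3/2}L$.
\end{proposition}

\begin{proof}
The entries of $b$ and the costs of the nonnegative variables are treated as before. The costs of the free variables contribute at most $3m^{3/4}$, by Lemma~\ref{lConv}(1) applied to $-\tilde f$. In each row of $A$, the entries outside the columns $F$ contribute at most $C\sqrt m\,L$, by Lemma~\ref{lMain} with $r=1$.

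It remains to treat the columns $F$ of $A$. Let $k=|F|$, and let $\gamma_i\in\R^k$ be their noise in the $i$th row. Fix all the other noise. Let $P_t$ be the set of all $x$ that satisfy $\tilde c^Tx\leq t$ and all constraints except the $i$th equation. Then $\tilde f>t$ if and only if $(\tilde Ax-\tilde b)_i$ is positive throughout $P_t$ or negative throughout~$P_t$. This describes two disjoint polyhedral sets of vectors $\gamma_i$, or the whole space if $P_t$ is empty. Apply Lemma~\ref{lConv}(2), average over the other noise, and sum over~$i$:
$$
\sum_i\E\big[\|\nabla_{\gamma_i}\tilde f\|;\ \tilde f\in J\big]
\leq\int_J\Big(\tfrac{12}{5}m+\tfrac35\,\E\Big[\sum_i\big(k-\|\gamma_i\|^2\big);\ \tilde f>t\Big]\Big)\,dt.
$$
The inner sum is centered and has variance at most $2mk\leq2m^2$. Hence the right-hand side is at most $4m|J|$. Passing to the $1$-norm costs a factor of $\sqrt k\leq\sqrt m$.
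\end{proof}

\begin{remark}
Inequalities in free variables are dual to the form~\eqref{E}. So the results for \eqref{E} apply to them, with the roles of rows and columns, and of $b$ and $c$, exchanged.
\end{remark}

The bounds on $K$ translate into more familiar measures of spread.

\begin{corollary}\label{corSpread}
Suppose that, with probability at least $1/2$, the value $\tilde f$ is finite and $\tilde d_w\geq D>0$. Then:
\begin{enumerate}[(1)]
\item
$\big(\E(\tilde f-t)^2\big)^{1/2}\geq D/(16K)$ for every $t\in\R$;
\item
$\overline{f}_\alpha-\underline{f}_\alpha\geq D/(4K)$ at the nominal data, for $\alpha=\sqrt{2\ln(8(m+1)(n+1))}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Markov's inequality, $\Prob(\tilde f\in J)\leq1/2+K|J|/D$. For~(1), take $J$ of length $D/(4K)$ centered at~$t$. For~(2), we have $\|g\|_\infty\leq\alpha$, and thus $\tilde f\in[\underline{f}_\alpha,\overline{f}_\alpha]$, with probability at least $3/4$.
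\end{proof}

\section{Examples}\label{sEx}

Throughout this section, $m$ is sufficiently large.

\begin{example}[Random objective]
Let $k=\lfloor n/m\rfloor$ and consider
$$
\min\ \sum_{i=1}^m\sum_{j=1}^kx_{ij}\st\sum_{j=1}^kx_{ij}=1\ \ (i\leq m),\quad x\geq0,
$$
with $\Rad{A}=0$, $\Rad{b}=0$ and $\Rad{c}=e$. Then $\tilde d_w=m$, and $\tilde f-m$ is a sum of $m$ independent minima of $k$ standard normal variables. Each has variance at most $C/\ln(2k)\leq C/L$; see~\cite{BT}. By Chebyshev's inequality, $\tilde f$ lies in an interval of length $C\sqrt{m/L}$ with probability at least $3/4$. Thus $K\geq\sqrt{mL}/C$.
\end{example}

\begin{example}[Inequalities]
Let $k\in\{m-1,m\}$ be odd. Define $A\in\R^{k\times k}$ by $A_{ij}=1$ if $(j-i)\bmod k\leq(k-1)/2$, and $A_{ij}=-1$ otherwise. This is the identity plus a skew-symmetric matrix, so it is nonsingular, and $Ae=A^Te=e$. Hence
$$
\min\ -e^Tx\st Ax\leq e,\ x\geq0
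$$
has the unique nondegenerate optimal pair $x=e$, $y=-e$. Let all entries of the patterns be $\alpha$; this perturbation is both absolute and relative. As $\alpha\to0$, the ratio $(\tilde f+k)/\alpha$ tends to a centered normal variable of variance $k^2+2k$, while $\tilde d_w/\alpha\to k^2+2k$. Thus $K\geq m/C$ for small~$\alpha$.
\end{example}

\begin{example}[Free variables]
Consider
$$
\min\ e^Tx\st ee^Tx=e,\quad x\in\R^m.
$$
Again let all entries of the patterns be $\alpha$, which is both absolute and relative. Pass to an orthonormal basis with the first vector $e/\sqrt m$. The perturbed data become
$$
\begin{pmatrix}m+\alpha h&\alpha r^T\\ \alpha s&\alpha H\end{pmatrix},\qquad
\begin{pmatrix}\sqrt m+\alpha\beta_0\\ \alpha\beta\end{pmatrix},\qquad
\begin{pmatrix}\sqrt m+\alpha\gamma_0\\ \alpha\gamma\end{pmatrix},
$$
where $h,r,s,H,\beta_0,\beta,\gamma_0,\gamma$ have independent standard normal entries. Put $u=\beta-s/\sqrt m$ and $v=\gamma-r/\sqrt m$. Solving the primal and the dual equations and letting $\alpha\to0$, we get
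$$
x\to\begin{pmatrix}m^{-1/2}\\H^{-1}u\end{pmatrix},\qquad
y\to\begin{pmatrix}m^{-1/2}\\H^{-T}v\end{pmatrix},\qquad
\frac{\tilde f-1}{\alpha}\to v^TH^{-1}u+\frac{\beta_0+\gamma_0}{\sqrt m}-\frac hm.
$$
The kernel of a standard normal $(m-1)\times m$ matrix is a uniformly random line. So $H^{-1}u$ is distributed as $\sqrt{1+1/m}\;z/z_0$, where $(z_0,z)$ is standard normal in~$\R^m$. In the original coordinates, $z$ is a standard normal vector in $e^\perp$, and its $1$-norm exceeds $m/2$ with probability tending to one.

Therefore each of the following holds in the limit with probability at least $0.9$, the norms being taken in the original coordinates:
$$
\|x\|_1>m/5,\qquad \|y\|_1>m/5,\qquad |\tilde f-1|/\alpha<C\sqrt m.
$$
For the last one, we use that $v$ is independent of $H^{-1}u$. Since $\tilde d_w\geq\alpha\|x\|_1\|y\|_1$, we obtain $K\geq m^{3/2}/C$ for small~$\alpha$.
\end{example}

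By Proposition~\ref{pE}, this behavior cannot be reproduced in nonnegative variables under absolute perturbations when $n$ is polynomial in~$m$. To reach the exponent $5/4$, we need a steep but nearly constant convex function with a small LP description.

Nazarov's random polytopes~\cite{Naz,NP} are steep enough, but they have superpolynomially many facets. We therefore compose small random maxima recursively, as was done for noise-sensitive monotone functions in~\cite{MO}. The analysis uses a classical property of independent standard Gumbel variables $\xi_a$: for fixed numbers $s_a$, the variable $\max_a(s_a+\xi_a)-\ln\sum_a\exp(s_a)$ is again standard Gumbel.

Let $k,\ell\geq1$ and $N=(4k^2)^\ell$. Take a tree of depth $\ell$ in which each inner node $v$ has the children $(v,i,j)$, where $i\leq k$ and $j\leq4k$. Given $z\in\R^N$, assign to the leaves the values $z_1/2-1/8,\dots,z_N/2-1/8$. Assign to the inner nodes the values
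\begin{align}\label{eqTree}
X_v=\max_{a\in\{1,\dots,4k\}^k}\Big(\frac14\sum_{i=1}^kX_{(v,i,a_i)}+\kappa_{v,a}\Big),
\end{align}
where the $\kappa_{v,a}$ are constants. Let $h(z)$ be the value of the root.

\begin{lemma}\label{lTree}
There are constants $\kappa_{v,a}$ and an orthogonal matrix $Q$ such that $h_Q(\zeta)=h(Q^T\zeta)$, with standard normal $\zeta$, satisfies
$$
\E\big[\|\nabla h_Q\|_1;\ |h_Q|<2\big]\geq\tfrac14N^{3/4}(4\sqrt2)^{-\ell}.
$$
\end{lemma}

\begin{proof}
Let $z$ be standard normal. Take $\kappa_{v,a}=\xi_{v,a}/4-\kappa_v$ with independent standard Gumbel variables $\xi_{v,a}$, where the number $\kappa_v$ is chosen so that $U_v=\exp(X_v)$ has mean one. We show by induction that
\begin{align}\label{eqMom}
\E U_v=1,\qquad \E U_v^2\leq2,\qquad \E U_v^{-1}\leq2.
\end{align}
At a leaf, these moments are $1$, $\exp(1/4)$ and $\exp(1/4)$.

Let $U_1,\dots,U_{4k}$ be independent copies of a variable satisfying \eqref{eqMom}, and let $Z$ be their average. We have $Z^{-1}=2-Z+(Z-1)^2Z^{-1}$, and $Z^{-1}$ is at most the average of the $U_j^{-1}$. Hence
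$$
\E Z^{-1}\leq1+\E\big[(Z-1)^2U_1^{-1}\big]=1+\frac1{(4k)^2}\sum_j\E\big[(U_j-1)^2U_1^{-1}\big]\leq1+\frac1{2k}.
$$
A product $W$ of $k$ independent copies of $Z$ thus has $\E W=1$ and $\E W^{-1}\leq\exp(1/2)$. By Jensen's inequality,
$$
\E W^{1/2}\leq1,\qquad \E W^{-1/4}\leq\exp(1/8),\qquad \exp(-1/8)\leq\E W^{1/4}\leq1.
$$
By the Gumbel property, the variable $U_v$ one level higher is distributed as $Y/\E Y$, where $Y=W^{1/4}\exp(\xi/4)$ and $\xi$ is standard Gumbel and independent of $W$. Since $\E\exp(s\xi)=\Gamma(1-s)$ for $s<1$,
$$
\E U_v^2\leq\exp(1/4)\frac{\Gamma(1/2)}{\Gamma(3/4)^2}<1.6,\qquad
\E U_v^{-1}\leq\exp(1/8)\,\Gamma(3/4)\Gamma(5/4)<1.3.
$$
This proves \eqref{eqMom}.

From $s^2\leq\exp(s)+\exp(-s)-2$ we get $\E h^2\leq1$. Fix the $\xi_{v,a}$ so that this still holds for the expectation over $z$. Then $\Prob(|h|<2)\geq3/4$. Every affine piece of $h$ has exactly $k^\ell$ nonzero coefficients, each equal to $4^{-\ell}/2$. So almost everywhere
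$$
\|\nabla h\|=\tfrac12k^{\ell/2}4^{-\ell}=\tfrac12N^{1/4}(4\sqrt2)^{-\ell}.
$$
The expectation in the statement equals $\E[\|Q\nabla h(z)\|_1;\ |h(z)|<2]$. A uniformly random orthogonal $Q$ satisfies $\E\|Qs\|_1\geq\sqrt{2N/\pi}\,\|s\|$ for every $s\in\R^N$. As $\frac38\sqrt{2/\pi}>\frac14$, a suitable $Q$ exists.
\end{proof}

\begin{example}[Equations in nonnegative variables]
Take the data from Lemma~\ref{lTree}. The variables are $t,z\in\R^N$, one variable $X_v$ for each inner node, and slacks $s_{v,a}$. We minimize the variable of the root subject to
\begin{align}
t&=e,\notag\\
Qz+0\cdot t&=0,\label{eqBlock}\\
X_v-\frac14\sum_{i=1}^kX_{(v,i,a_i)}-s_{v,a}&=\kappa_{v,a}\quad\mbox{for all }v,a,\notag
\end{align}
where the leaf values are expressed by~$z$. We require $t,s\geq0$ and $z_i,X_v\geq-M$. After a shift of variables, this has the form~\eqref{E}, with at most $2(4k)^kN$ rows and at most as many columns.

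\emph{Noise in one block.} First perturb only the $N\times N$ zero block in \eqref{eqBlock}, with the pattern $N^{-1/2}ee^T$. Then $Qz=\zeta$, where $\zeta=-N^{-1/2}Ge$ is standard normal. Let $\Omega_M$ be the event that all entries of $Q^T\zeta$ and all the values \eqref{eqTree} at $z=Q^T\zeta$ exceed $-M$. It is open, and its probability tends to one as $M\to\infty$.

On $\Omega_M$, the optimal value is $h_Q(\zeta)$. A change of the right-hand side of \eqref{eqBlock} shifts $\zeta$ by the same vector. So almost surely, every dual optimal solution has the multipliers $\nabla h_Q(\zeta)$ on these rows. Moreover, on $\Omega_M$ the problem has independent rows, a strictly positive feasible point, and a nonempty bounded optimal set. By Robinson's theorem~\cite{Rob}, these conditions imply that all nearby problems are solvable, with uniformly bounded primal and dual optimal solutions.

\emph{Absolute perturbation.} Treat $c^T$ as an additional row and $b$ as an additional column. Give the entry $(i,j)$ the pattern $p_iq_j$, where $p_i=N^{-1/2}$ on the rows \eqref{eqBlock}, $q_j=1$ on the columns of $t$, and all the other $p_i,q_j$ equal $\varepsilon$. Dividing each row by $p_i$ and each column by $q_j$ makes the perturbation absolute. This multiplies both $\tilde f$ and $\tilde d_w$ by $\varepsilon^{-2}$, so it does not change~$K$. We may thus compute in the unscaled problem.

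Let $\varepsilon\to0$ along a sequence. On $\Omega_M$, the optimal pairs stay bounded, and their cluster points are optimal for the problem with noise in one block. By Lemma~\ref{lGrad}, almost surely on $\Omega_M$,
$$
\tilde f\to h_Q(\zeta),\qquad \liminf\tilde d_w\geq N^{-1/2}\|\nabla h_Q(\zeta)\|_1\|e\|_1=\sqrt N\,\|\nabla h_Q(\zeta)\|_1.
$$
Apply Fatou's lemma with $J=(-2,2)$, and Lemma~\ref{lTree}. For large $M$ and small $\varepsilon$, we get
$$
K\geq\tfrac1{20}N^{5/4}(4\sqrt2)^{-\ell}.
$$

\emph{Parameters.} Take $k=\lceil\sqrt{\ln m}\rceil$ and the largest $\ell$ with $2(4k)^kN\leq m$. Then $\ln N=\ln m-O(\sqrt{\ln m}\,\ln\ln m)$ and $\ell\leq\ln m/\ln\ln m$. Since $\ln(4\sqrt2)<2$, we conclude that $K\geq m^{5/4-2/\ln\ln m}$ for large~$m$.
\end{example}

\section{Conclusion}

When evaluated at data with Gaussian errors, the worst-case derivative certifies that the optimal value really varies. The loss is polynomial in the number of constraints and only logarithmic in the number of nonnegative variables. For absolute perturbations, we determined its exponent in each of the three forms: $1$, $5/4$ and $3/2$. The first exponent already occurs for a fixed nondegenerate basis. The additional loss comes from equations and from free variables in them.

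Two limitations remain. For the form~\eqref{E} with arbitrary patterns, we only know that the exponent lies between $5/4$ and $3/2$. The proof of the smaller bound uses rank one to make the sublevel sets in $\zeta$ convex, and relative patterns usually have higher rank. Further, our proofs use the Gaussian density, and they do not cover the uniform noise employed in the experiments of~\cite{Hla}.

\end{document}
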